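# Optimal user-interface synthesis under situation awareness and trust constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinod, Thorpe, Olaniyi, Summers and Oishi asked for the smallest user-interface that gives an operator situation awareness and reveals as much of the state as the operator's level of trust requires. They selected displays from a finite list, for LTI plants. We solve the problem exactly when the displays may be designed as functions of the state. As in their model, the user forms linear combinations of the displays and their unforced derivatives. For every LTI plant and linear task, we give a closed formula for the least number of linear displays at each level of trust. For smooth control-affine plants with independent inputs and smooth tasks, we solve the problem locally among interfaces that have a vector relative degree. The optimum is determined by partial sums of feedback invariants, which we compute from Lie brackets under constant rank and strong accessibility conditions. This extends Marino's theorem on the largest feedback linearizable subsystem to subsystems with prescribed linear outputs and a prescribed number of inputs. In both settings, the optimal interfaces can be chosen to reveal nested information as trust decreases. If the user may instead apply nonlinear functions, the same local problem is undecidable, already for double integrators with polynomial tasks.

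**Keywords:** user-interface design, human-automation interaction, output synthesis, feedback linearization, undecidability

## 1 Introduction

An operator who supervises an automated plant needs *situation awareness*: knowledge of the variables that matter for the task, and of how they are about to change [2]. Building on [3], Vinod et al. [1] turned this requirement into an optimization problem. Their user differentiates each display until the input appears, and combines the resulting signals linearly. These combinations must include the task variables. They must also span at least $k_{\rm trust}$ dimensions, where $k_{\rm trust}$ grows as the user's trust falls. The goal is to use as few displays as possible.

In [1], the plant is linear and the displays come from a given list. The algorithms are enumerative or greedy, and each trust level is handled separately. A screen, however, can show any quantity that the automation can compute from the state. We therefore ask how many displays the *plant and the task themselves* require. The answer can be far smaller than what a list permits. For the plant $y^{(n)}=u$, all $n$ of the sensors $y^{(n-1)}$ and $y^{(j)}+y^{(n-1)}$, $0\le j<n-1$, are needed to reveal the state. The single display $y$ also reveals it.

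Sensor selection for functional observability is NP-hard [6], and the related minimal reachability problem is hard to approximate [4]. Greedy methods have been applied to large networks [5]. For freely designed sensors, Zhang, Fernando and Darouach [6] give the minimum number when the state matrix is diagonalizable. Fernando [7] minimizes the order of a functional observer for fixed sensors. These formulations have no trust constraint, and their observer does not stop differentiating when the input appears.

The closest mathematical work concerns partial feedback linearization. Krener, Isidori and Respondek [8] found the largest linearizable subsystem of a single-input plant, and Marino [9] did so for several inputs. This corresponds to our problem with no task. Isidori and Ruberti [10] studied linearization of an input-output response. Cheng et al. [11] characterized when the whole state and given outputs can be linearized together, which corresponds to feasibility at $k_{\rm trust}=n$. Xu and Hunt [12] studied the largest input-output linearizable subsystem, and we claim no priority for that question. Our subject is the whole trade-off between the number of displays and the information revealed, for task variables that need not have a vector relative degree.

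*The contributions are: 1) an exact local solution at all trust levels for smooth control-affine plants, among interfaces with a vector relative degree, with Lie bracket formulas under rank conditions (Theorems 1 and 3); 2) a closed-form solution for all LTI plants with linear tasks and displays, with no relative degree or controllability hypothesis (Theorem 2); and 3) a proof that the first problem becomes undecidable if the user may combine signals nonlinearly (Theorem 4).*

Several ingredients are classical. Lemma 1 is Brunovský's construction [13], and Lemma 2 is a constant-coefficient structure algorithm in the manner of [14, 10]. For controllable LTI plants, our indices are among Morse's invariants [15], and Theorem 2 is then closely related by duality to the description of controllability subspaces in [16]. Controllability indices relative to a submanifold appear in [17]. The undecidable differential equation used for Theorem 4 is taken from Denef and Lipshitz [18].

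Section 2 states the problems and Section 3 derives the optimal interfaces. Section 4 treats their computation and its limits. Section 5 solves a nonlinear power grid example, and Section 6 concludes.

## 2 Preliminaries and problem statement

We write $L_X\phi$ for the derivative of a function $\phi$ along a vector field $X$, and $(t)_+=\max\{t,0\}$. Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
which is smooth near an operating point $x_0$ and has $\operatorname{rank}g(x_0)=m$. All statements about (1) are local at $x_0$.

Let $\mathcal O$ be the real vector space of germs of smooth functions at $x_0$, modulo constants. Thus known constant offsets are ignored. For $\phi\in\mathcal O$, the row $L_g\phi$ is the coefficient of $u$ in $\dot\phi$. We call $\sigma(\phi)=L_g\phi(x_0)$ the *gain* of $\phi$.

**Definition 1 (User-interface).** A user-interface is a finite set $\mathcal S\subset\mathcal O$ of *displays*. The relative degree $\gamma(y)$ of a display is the least $j\ge1$ with $L_gL_f^{j-1}y\not\equiv0$, and is infinite if there is none. The *information space* and the *user information index* are
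$$V_{\mathcal S}=\operatorname{span}_{\mathbb R}\{L_f^jy:\ y\in\mathcal S,\ 0\le j<\gamma(y)\},\qquad \Gamma(\mathcal S)=\dim\{d\phi(x_0):\phi\in V_{\mathcal S}\}.$$

**Definition 2 (Task).** A task is specified through variables $h_1,\dots,h_q\in\mathcal O$, with span $W$. An interface is *situation aware* if $W\subseteq V_{\mathcal S}$.

For LTI plants and linear functions, these are the index of [1, Def. 3] and the condition of [1, Prop. 1].

**Definition 3 (Trackable interface).** An interface is *trackable* if it has a vector relative degree. That is, every $\gamma(y)$ is finite and the rows $\sigma(L_f^{\gamma(y)-1}y)$, $y\in\mathcal S$, are linearly independent.

In [1], the automation is assumed to make the displayed signals follow the user's reference. Definition 3 is the usual condition under which input-output linearization achieves this. For a trackable interface, the functions that span $V_{\mathcal S}$ in Definition 1 have independent differentials at $x_0$ [19, Lemma 5.1.1, applied to $|\mathcal S|$ suitable inputs]. Hence
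$$\Gamma(\mathcal S)=\dim V_{\mathcal S}=\sum_{y\in\mathcal S}\gamma(y)\le n. \tag{2}$$

The design problem is
$$\begin{aligned}\text{minimize}\quad&|\mathcal S|\\ \text{subject to}\quad&W\subseteq V_{\mathcal S}&&\text{(situation awareness)}\\&\Gamma(\mathcal S)\ge k_{\rm trust}&&\text{(trust)}\\&\mathcal S\text{ is trackable}&&\text{(tracking).}\end{aligned}\tag{3}$$

*Illustrative example:* Take $\ddot\theta_1=u_1$, $\ddot\theta_2=u_2$ at the origin, with task variable $h=\dot\theta_1+\sin\theta_2$. Displaying $h$ gives $\Gamma=1$, and adding any second display gives $\Gamma\le3$. The interface $\{\theta_1,\sin\theta_2\}$ is situation aware and has $\Gamma=4$. So one cannot solve (3) by first meeting the task and then adding displays. ∎

**Problem 1.** Solve (3) for every value of $k_{\rm trust}$.

**Problem 2.** For LTI plants with linear tasks and displays, solve (3) without the tracking constraint, which the optimization in [1] does not impose.

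**Problem 3.** Determine whether (3) can be solved when the user may form nonlinear functions of the available signals.

## 3 User-interface design as output synthesis

### 3.1 Situation awareness via closed spaces

We optimize over information spaces and recover the displays afterwards. Let
$$\mathcal T=\{\phi\in\mathcal O: L_gL_f^j\phi\equiv0\text{ for all }j\ge0\}.$$

**Definition 4 (Closed space).** A finite-dimensional subspace $V\subset\mathcal O$ is *closed* if every $\phi\in V$ with $\sigma(\phi)=0$ satisfies $L_g\phi\equiv0$ and $L_f\phi\in V$.

A regular static feedback multiplies $L_g\phi$ by an invertible matrix, and it leaves $L_f\phi$ unchanged when $L_g\phi\equiv0$. It therefore preserves $\mathcal T$ and all the notions in Definitions 1–4.

**Lemma 1.**

a) If $\mathcal S$ is trackable, then $V_{\mathcal S}$ is closed, $V_{\mathcal S}\cap\mathcal T=0$, and $\dim\sigma(V_{\mathcal S})=|\mathcal S|$.

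b) If $V$ is closed, there is a trackable $\mathcal S\subset V$ with $|\mathcal S|=\dim\sigma(V)$ and $V=V_{\mathcal S}\oplus(V\cap\mathcal T)$.

The proof is in Appendix A. Starting from the task, define
$$W_0=W,\qquad W_{i+1}=W_i+L_f\{\phi\in W_i:L_g\phi\equiv0\},\qquad V_*=W_n. \tag{4}$$

**Lemma 2 (Feasibility test).** Every closed space that contains $W$ contains $V_*$. A trackable, situation aware interface exists if and only if $V_*$ is closed and $V_*\cap\mathcal T=0$.

*Proof.* By induction, a closed space that contains $W$ contains every $W_i$. Suppose $\mathcal S$ is trackable and situation aware. All the $W_i$ lie in $V_{\mathcal S}$, which has dimension at most $n$, so $W_{n+1}=W_n$. If $\phi\in V_*$ has zero gain, then $L_g\phi\equiv0$ because $V_{\mathcal S}$ is closed, and hence $L_f\phi\in W_{n+1}=V_*$. Also $V_*\cap\mathcal T\subseteq V_{\mathcal S}\cap\mathcal T=0$. The converse follows from Lemma 1b. ∎

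### 3.2 User trust via task-relative indices

Suppose $V_*$ is closed, and put $\rho=\dim\sigma(V_*)$. Choose $\zeta_1,\dots,\zeta_\rho\in V_*$ with independent gains, and apply a regular feedback that makes $\dot\zeta_i=v_i$. Writing $f$ for the new drift, the plant becomes
$$\dot x=f(x)+a(x)v+b(x)w,\qquad L_f\zeta=0,\quad L_a\zeta=I,\quad L_b\zeta=0, \tag{5}$$
with $v\in\mathbb R^\rho$ and $w\in\mathbb R^{m-\rho}$.

Every situation aware user knows $\zeta$. If $v$ enters $\dot\phi$ with a *constant* coefficient $c$, then it does not enter the derivative of $\phi-c\zeta$. This suggests a relative degree that ignores such appearances of $v$. Define
$$\mathcal P_j=\{\phi\in\mathcal O:\ L_aL_f^l\phi\text{ is constant and }L_bL_f^l\phi\equiv0\text{ for }0\le l<j\},\qquad\mathcal P_\infty=\bigcap_j\mathcal P_j,$$
and put
$$\beta_j(\phi)=L_bL_f^j\phi(x_0),\qquad\Sigma_j=\beta_j(\mathcal P_j),\qquad s_j=\dim\Sigma_j.$$
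We have $\Sigma_0=\mathbb R^{m-\rho}$, and $\Sigma_{j+1}\subseteq\Sigma_j$ because $L_f\mathcal P_{j+1}\subseteq\mathcal P_j$. Note also that $\mathcal T\subseteq\mathcal P_\infty$.

**Definition 5 (Task-relative indices and cores).** The task-relative indices are
$$\kappa_i=|\{j\ge0:s_j\ge i\}|,\qquad i=1,\dots,m-\rho.$$
A *core* is a finite-dimensional $L_f$-invariant space $U$ with $V_*\subseteq U\subseteq\mathcal P_\infty$.

**Proposition 1 (Structure of closed spaces).** Suppose $V_*$ is closed.

a) Let $V\supseteq V_*$ be closed, with $\dim\sigma(V)=\rho+r$. Then $U=V\cap\mathcal P_\infty$ is a core, and
$$\dim V\le\dim U+\kappa_1+\dots+\kappa_r.$$

b) Let $U$ be a core. For $i=1,\dots,r$, let $k_i\ge1$ and $\phi_i\in\mathcal P_{k_i-1}$ be such that the rows $\beta_{k_i-1}(\phi_i)$ are independent. Then
$$V=U+\operatorname{span}\{L_f^j\phi_i:\ 1\le i\le r,\ 0\le j<k_i\}$$
is closed. Moreover, $\dim\sigma(V)=\rho+r$, $\dim V=\dim U+\sum_ik_i$, and $V\cap\mathcal T=U\cap\mathcal T$.

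*Proof.* a) Let $\phi\in V$ satisfy $\beta_0(\phi)=0$, and put $c=L_a\phi(x_0)$. Then $\phi-c\zeta\in V$ has zero gain. Since $V$ is closed, (5) gives
$$L_a\phi\equiv c,\qquad L_b\phi\equiv0,\qquad L_f\phi=L_f(\phi-c\zeta)\in V. \tag{6}$$
Applying (6) repeatedly shows that $L_f^j$ maps $V\cap\mathcal P_j$ into $V$. Applying it once more shows that the kernel of $\beta_j$ on $V\cap\mathcal P_j$ is $V\cap\mathcal P_{j+1}$.

The image $\beta_j(V\cap\mathcal P_j)$ lies in $\Sigma_j\cap\beta_0(V)$. We have $\dim\beta_0(V)=r$, because $\sigma(V)$ contains $\mathbb R^\rho\times\{0\}$. Therefore
$$\dim V-\dim U\le\sum_{j\ge0}\min\{s_j,r\}=\kappa_1+\dots+\kappa_r.$$
The case $V=V_*$, in which $r=0$, shows that $V_*\subseteq\mathcal P_\infty$. Finally, $U$ is $L_f$-invariant by (6).

b) Let $V'$ be the span of $U$ and the functions $L_f^j\phi_i$ with $j<k_i-1$. Then $V'\subseteq\mathcal P_1$ and $L_fV'\subseteq V$. By the independence hypothesis, $\beta_0$ has rank $r$ on $V$ and kernel $V'$. Hence $\dim\sigma(V)=\rho+r$. An element of $V$ with zero gain lies in $V'$, so its input coefficients are constant and thus identically zero. This shows that $V$ is closed.

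Now let $\phi=\phi_U+\sum c_{ij}L_f^j\phi_i$, with $\phi_U\in U$ and some $c_{ij}\ne0$. Let $l$ be the least value of $k_i-1-j$ among the nonzero coefficients. Then $\beta_l(\phi)$ is a nontrivial combination of the rows $\beta_{k_i-1}(\phi_i)$, so $\phi\notin\mathcal P_\infty$. This proves the dimension formula and the equality $V\cap\mathcal P_\infty=U$. The last claim follows because $\mathcal T\subseteq\mathcal P_\infty$. ∎

### 3.3 Optimal user-interfaces for every level of trust

Let $\Gamma^*(p)$ be the largest index of a trackable, situation aware interface with $p$ displays. Let $n_0$ be the largest dimension of a core $U$ with $U\cap\mathcal T=0$.

**Theorem 1 (Solution of Problem 1).** If the task fails the test of Lemma 2, then (3) is infeasible. Otherwise:

a) The numbers $n_0$ and $\kappa_1\ge\dots\ge\kappa_{m-\rho}\ge1$ are at most $n$. Trackable, situation aware interfaces with $p$ displays exist exactly when $\rho\le p\le m$, and
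$$\Gamma^*(p)=n_0+\kappa_1+\dots+\kappa_{p-\rho}. \tag{7}$$

b) The optimal value of (3) is the least $p\in\{\rho,\dots,m\}$ for which (7) is at least $k_{\rm trust}$. If there is no such $p$, then (3) is infeasible.

c) The values (7) are attained by interfaces $\mathcal S_\rho,\dots,\mathcal S_m$ with $V_{\mathcal S_\rho}\subset V_{\mathcal S_{\rho+1}}\subset\dots\subset V_{\mathcal S_m}$.

*Proof.* By Proposition 1a, $V_*$ is a core. Suppose Proposition 1b is applied to a core that meets $\mathcal T$ trivially. By Lemma 1b, the resulting space is the information space of a trackable interface, so its dimension is at most $n$ by (2). Taking $r=0$ gives $n_0\le n$. Taking $r=1$ and any finite $k_1\le\kappa_1$ gives $\kappa_1\le n$.

Let $\mathcal S$ be trackable and situation aware. By Lemmas 1 and 2, $V_{\mathcal S}$ is closed, contains $V_*$, and meets $\mathcal T$ trivially. Hence $|\mathcal S|=\dim\sigma(V_{\mathcal S})$ lies between $\rho$ and $m$. Proposition 1a bounds $\Gamma(\mathcal S)$ by the right side of (7).

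For the reverse inequality, choose a basis $e_1,\dots,e_{m-\rho}$ of $\Sigma_0$ whose first $s_j$ vectors span $\Sigma_j$ for every $j$. Then $e_i\in\Sigma_{\kappa_i-1}$, so there is $\phi_i\in\mathcal P_{\kappa_i-1}$ with $\beta_{\kappa_i-1}(\phi_i)=e_i$. For a core $U$, put
$$V(U,r)=U+\operatorname{span}\{L_f^j\phi_i:\ 1\le i\le r,\ 0\le j<\kappa_i\}. \tag{8}$$
Fix a core $U$ of dimension $n_0$ with $U\cap\mathcal T=0$. By Proposition 1b and Lemma 1b, $V(U,r)$ is the information space of a trackable interface with $\rho+r$ displays, and this interface attains (7). These spaces increase with $r$. This proves a) and c), and b) follows. ∎

By (7), the numbers $\rho$, $n_0$ and $\kappa_i$ depend only on the feedback class of the plant and on the task. Part c) matters when trust varies during operation. As trust falls, the interface can remain minimal while every signal that the user could previously reconstruct stays available. The displays themselves may have to change.

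After feedback, a trackable interface is a system of $p$ chains of integrators. Conversely, a controllable linear subsystem with $p$ independent inputs can be brought to that form. Thus (7) is also the largest dimension of a controllable linear subsystem with $p$ independent inputs, obtained by regular feedback and a change of coordinates, in whose state $h_1,\dots,h_q$ are affine.

In the illustrative example, $V_*=\operatorname{span}\{h\}$, and we take $v=\dot h$ and $w=u_2$. Then $L_f\theta_1=h-\sin\theta_2$ and $L_f^2\theta_1=-\dot\theta_2\cos\theta_2$. So $\theta_1\in\mathcal P_2$ and $\beta_2(\theta_1)\neq0$. Since $n=4$, we get $n_0=1$ and $\kappa_1=3$. The second display is worth three dimensions, although no trackable display has relative degree above two.

### 3.4 LTI plants without the tracking constraint

Let the plant be $\dot x=Ax+Bu$, with redundant inputs removed. Let the task variables and displays be row vectors. Lemma 1, Proposition 1 and the construction (8) hold verbatim with $\mathbb R^{1\times n}$ in place of $\mathcal O$. Here $V_*$ is always closed, because (4) is stationary after $n$ steps and all input coefficients are constant.

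Choose a linear feedback in (5), and write the result as $\dot x=Ax+B_1v+B_2w$. Then $\mathcal P_j$ is the left kernel of $[B_2\ \cdots\ A^{j-1}B_2]$. So the $\kappa_i$ are the controllability indices of $(A,B_2)$, and $\dim\mathcal P_\infty=n-\sum_i\kappa_i$.

Displays may now also reveal uncontrollable modes. Complexifying spaces where needed, define
$$Z_\lambda=\{c\in\mathbb C^{1\times n}:cA=\lambda c,\ cB=0\},\qquad t(V)=\max_{\lambda\in\mathbb C}\dim(V\cap Z_\lambda).$$

**Lemma 3 (Cost of a closed space).**

a) A closed space $V$ is the information space of $\dim\sigma(V)+t(V)$ linear displays.

b) The information space of $p$ linear displays lies in a closed space $V$ with $\dim\sigma(V)+t(V)\le p$.

*Proof.* a) The space $V\cap\mathcal T$ is $A$-invariant, with eigenspaces $V\cap Z_\lambda$. By the rational canonical form, it is a sum of $t(V)$ real cyclic subspaces. Add their generators to the displays of Lemma 1b.

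b) Run (4) from the span $W_0$ of the displays. The result $V$ is closed and contains their information space. Let $K=V\cap\ker\sigma$. For any $\lambda$, we have $W_{i+1}=W_i+(W_i\cap K)(A-\lambda I)$, and hence $V=W_0+K(A-\lambda I)$. It follows that
$$\dim V\le p+\dim K-\dim(V\cap Z_\lambda).$$
Since $\dim V-\dim K=\dim\sigma(V)$, the claim follows. ∎

Put $t_0=t(V_*)$. For $j\ge0$ and $i\ge1$, define
$$d_{\lambda,j}=\dim\Big(Z_\lambda\cap\big(V_*+\mathcal P_\infty(A-\lambda I)^j\big)\Big),\qquad\tau_i=|\{(\lambda,j):d_{\lambda,j}\ge t_0+i\}|.$$

**Lemma 4.** The $\tau_i$ are finite. For each integer $s\ge0$, the least codimension in $\mathcal P_\infty$ of a core $U$ with $t(U)\le t_0+s$ is $\sum_{i>s}\tau_i$. These minima are attained by cores $U_0\subseteq U_1\subseteq\cdots$.

The proof is in Appendix B.

**Theorem 2 (Solution of Problem 2).** Consider any LTI plant and linear task. Let $p_0=\rho+t_0$, and let $\delta_1\ge\delta_2\ge\cdots$ be the numbers $\kappa_i$ and $\tau_i$ merged into one list. A situation aware interface needs at least $p_0$ linear displays. For $p\ge p_0$, the largest index of a situation aware interface with at most $p$ linear displays is
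$$n-\sum_{i>p-p_0}\delta_i. \tag{9}$$
The optimal number of displays is therefore the least $p\ge p_0$ for which (9) is at least $k_{\rm trust}$. The maxima are attained by interfaces with nested information spaces. If the plant is controllable, these interfaces are trackable.

*Proof.* Given a situation aware interface with at most $p$ displays, take $V$ from Lemma 3b. It contains $V_*$. So $\dim\sigma(V)=\rho+r$ and $t(V)=t_0+s$, where $r,s\ge0$ and $r+s\le p-p_0$. Proposition 1a and Lemma 4 give
$$\dim V\le n-\sum_{i>r}\kappa_i-\sum_{i>s}\tau_i.$$
Conversely, the space $V(U_s,r)$ of (8) has exactly this dimension. The number $t(V)$ depends only on $V\cap\mathcal T$, so Proposition 1b and Lemma 3a realize this space with at most $p_0+r+s$ displays.

Both lists are nonincreasing. Hence the best pair $(r,s)$ takes the $p-p_0$ largest entries of the merged list, which gives (9). Both $r$ and $s$ can be chosen nondecreasing in $p$, which gives nested spaces. For a controllable plant $\mathcal T=0$, so all displays come from Lemma 1b. ∎

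The construction consists of polynomially many kernel, image and basis computations once the uncontrollable eigenvalues are known. For controllable plants, no eigenvalues are needed.

## 4 Computation of the optimal design

### 4.1 Computing the indices via Lie brackets

The spaces $\mathcal P_j$ are defined by differential equations with unknown constants on the right side. We now evaluate (7) without solving these equations.

For each column $X$ of $a$ or $b$ in (5), put $X^0=X$ and $X^{l+1}=[X^l,f]$. Let $\mathfrak g_j$ be the real Lie algebra generated by the fields $a_i^l$ and $b_i^l$ with $l<j$. Let $\mathfrak n_j$ be the real span of these $b_i^l$ and of $[\mathfrak g_j,\mathfrak g_j]$. For $\lambda\in\mathbb R^{\rho j}$, write $a_\lambda=\sum_{i,\,l<j}\lambda_{il}a_i^l$.

For a neighborhood $\Omega$ of $x_0$, consider the span of all $\lambda$ such that $a_\lambda(x)\in\mathfrak n_j(x)$ for at least one $x\in\Omega$. This subspace of $\mathbb R^{\rho j}$ shrinks with $\Omega$, so it takes one value $R_j$ for all sufficiently small $\Omega$. Define
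$$E_j=\mathfrak n_j(x_0)+\{a_\lambda(x_0):\lambda\in R_j\}\subseteq\mathbb R^n.$$

**Theorem 3 (Lie bracket formulas).** Suppose the task passes the test of Lemma 2.

a) If $\dim\mathfrak g_j(x)$ is constant near $x_0$, then
$$s_j=\dim\big(E_j+\operatorname{span}\{b_1^j(x_0),\dots,b_{m-\rho}^j(x_0)\}\big)-\dim E_j.$$

b) If the strong accessibility condition $\mathfrak g_J(x_0)=\mathbb R^n$ holds for some $J$, then $n_0=n-\dim E_{J+n}$.

The proof is in Appendix C. Part a) is needed only for $j<n$, and these rank conditions hold on an open dense set. With no task, $\rho=0$ and $E_j=\mathfrak g_j(x_0)$, so the $\kappa_i$ are Marino's indices [9]. As in that case, writing down the displays themselves requires integrating involutive distributions.

### 4.2 Undecidability under nonlinear readouts

Let $\xi$ list the displays and their unforced derivatives. Say that an interface gives a *nonlinear readout* of the task if every $h_i$ equals $H_i(\xi)$ near $x_0$ for some smooth $H_i$.

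**Theorem 4 (Answer to Problem 3).** Consider the plant $\ddot\theta=u$, $\theta\in\mathbb R^m$, at the origin. No algorithm decides the following question. Given $m$ and task variables that are integer polynomials in $(\theta,\dot\theta)$, is there a trackable interface with at most $m-1$ displays and $\Gamma\ge2m-3$ that gives a nonlinear readout?

The question remains undecidable if the task variables have a vector relative degree, and also if displays and readouts must be analytic. If the readout must be linear, as in Definition 2, the question is decidable.

The proof is in Appendix D. The interface $\{\theta_1,\dots,\theta_m\}$ always gives a nonlinear readout, so the undecidable question is whether one display can be saved.

Table 1 collects the results.

| Plant and task | Displays | Readout | Result |
|---|---|---|---|
| LTI, linear task | linear | linear | formula (9) |
| Smooth control-affine, smooth task | smooth, trackable | linear | formula (7), locally |
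| Double integrators, polynomial task | smooth, trackable | nonlinear | undecidable at the origin |

*Table 1: Minimal user-interface synthesis.*

## 5 Application: area control errors in a nonlinear power grid

Consider a connected network of $m$ control areas with swing dynamics
$$M_i\ddot\theta_i=u_i-D_i\dot\theta_i-P_i(\theta),\qquad P_i(\theta)=\sum_jK_{ij}\sin(\theta_i-\theta_j).$$
Here $M_i>0$, and $K_{ij}=K_{ji}$ is positive exactly on the tie lines. The operating point is $(\theta^0,0)$.

The operator is responsible for a proper subset $I$ of $q$ areas. The task variables are their area control errors $h_i=\nu_i\dot\theta_i+P_i(\theta)$, with frequency biases $\nu_i>0$. Let $r$ be the rank of the boundary matrix
$$\big[K_{ij}\cos(\theta^0_i-\theta^0_j)\big]_{i\in I,\ j\notin I}.$$

**Proposition 2.** For $q\le p\le m$,
$$\Gamma^*(p)=2p-q+\min\{r,\ p-q\}.$$
Thus $\rho=n_0=q$, the first $r$ task-relative indices equal 3, and the others equal 2.

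*Proof.* After feedback, the plant is $\ddot\theta=u$. The gains of the task variables form a basis of the coordinate subspace $\mathbb R^I$, so $V_*=W$ and $\rho=q$.

Put $e=\min\{r,p-q\}$, and let $I'\subseteq I$ index $e$ independent rows of the boundary matrix. Display $\theta_i$ and $P_i$ for $i\in I'$, and $h_i$ for $i\in I\setminus I'$. Add $p-q-e$ phases outside $I$, chosen to keep the interface trackable. This interface is situation aware, with index $4e+(q-e)+2(p-q-e)=2p-q+e$.

Conversely, let $V$ be the information space of a trackable, situation aware interface with $p$ displays. Let $\Phi$ be the span of its displays of relative degree two, which are functions of $\theta$. Then $\Phi=V\cap\ker\sigma$ and $\Gamma=p+\dim\Phi$. The space
$$\mathcal C=\{c\in\mathbb R^I:\sigma(c\cdot h)\in\sigma(L_f\Phi)\}$$
has dimension at least $q+\dim\Phi-p$.

For $c\in\mathcal C$, there is $\phi\in\Phi$ with $c\cdot h-\dot\phi\in\Phi$. Setting $\dot\theta=0$ shows that $c\cdot P\in\Phi$, and hence $L_f(c\cdot P)\in V$. So $c\mapsto d(c\cdot P)(\theta^0)$ induces a map $\mathcal C\to\sigma(V)/\mathbb R^I$, whose rank is at most $e$.

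This map is injective. If $c$ is in its kernel, then $L_f(c\cdot P)-c'\cdot h$ has zero gain for some $c'$. Since $V$ is closed, $d(c\cdot P)$ is constant near $\theta^0$. Extend $c$ by zero outside $I$. The mixed partial derivatives of $c\cdot P$ are $K_{ij}(c_i-c_j)\sin(\theta_i-\theta_j)$, so $c_i=c_j$ on every line. Connectivity gives $c=0$.

Hence $q+\dim\Phi-p\le e$, that is, $\Gamma\le2p-q+e$. ∎

An interface that keeps all $q$ area control errors on the screen has index at most $2p-q$. When $r=q$ and $k_{\rm trust}=4q$, it needs at least $5q/2$ displays, whereas the optimum is $2q$.

The nonlinearity also matters. In the linearized grid, the $m$ phases form a situation aware interface with index $2m$. In the nonlinear grid, the largest trust parameter for which (3) is feasible is $2m-q+r$.

## 6 Conclusion

When displays can be synthesized, the trade-off between conciseness, situation awareness and trust is described by one nonincreasing list of integers. One nested family of information spaces is optimal at every feasible level of trust. This holds for linear tasks and interfaces on all LTI plants, and locally for trackable interfaces on smooth control-affine plants. The assumption that the user combines signals linearly is essential to the second result, since the problem is undecidable without it.

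Our results assume an exact model, displays with access to the full state and, as in [1], a user who can form unforced derivatives of any order. Bounds on that order, and untrackable interfaces for nonlinear plants, are not treated here.

## Appendix

### A. Proof of Lemma 1

a) Let $\mathcal S=\{y_1,\dots,y_p\}$, $\gamma_i=\gamma(y_i)$, and $\phi=\sum_{i,\,j<\gamma_i}c_{ij}L_f^jy_i$. Only the terms with $j=\gamma_i-1$ contribute to $L_g\phi$, and their gains are independent. So $\dim\sigma(V_{\mathcal S})=p$. If $\sigma(\phi)=0$, these terms are absent, and hence $L_g\phi\equiv0$ and $L_f\phi\in V_{\mathcal S}$. If some $c_{ij}\neq0$, let $l$ be the least value of $\gamma_i-1-j$ among the nonzero coefficients. Then $\sigma(L_f^l\phi)\ne0$, so $\phi\notin\mathcal T$.

b) Put $V^j=\{\phi\in V:L_gL_f^l\phi\equiv0\text{ for }l<j\}$. Since $V$ is closed, $L_fV^{j+1}\subseteq V^j$, and the map $\phi\mapsto\sigma(L_f^j\phi)$ on $V^j$ has kernel $V^{j+1}$. Its images $T_j$ decrease from $T_0=\sigma(V)$. For large $j$, we have $T_j=0$ and $V^j=V\cap\mathcal T$.

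Choose a basis $\{e_i\}$ of $T_0$ that contains a basis of each $T_j$. Let $\gamma_i$ be the number of $j$ with $e_i\in T_j$. Pick $y_i\in V^{\gamma_i-1}$ with $\sigma(L_f^{\gamma_i-1}y_i)=e_i$. Then $\mathcal S=\{y_i\}$ is trackable and $\gamma(y_i)=\gamma_i$. For each $j$, the functions $L_f^{\gamma_i-1-j}y_i$ with $\gamma_i>j$ form a basis of $V^j$ modulo $V^{j+1}$. Hence $V=V_{\mathcal S}\oplus(V\cap\mathcal T)$. ∎

### B. Proof of Lemma 4

Put $d_\lambda=\dim(V_*\cap Z_\lambda)\le t_0$. For $j\ge n$, the invariant space $V_*+\mathcal P_\infty(A-\lambda I)^j$ has the same generalized $\lambda$-eigenspace as $V_*$, so $d_{\lambda,j}=d_\lambda$. Only finitely many $Z_\lambda$ are nonzero, so the $\tau_i$ are finite. With $t=t_0+s$, we have
$$\sum_{i>s}\tau_i=\sum_{\lambda,j}(d_{\lambda,j}-t)_+. \tag{10}$$

*Lower bound.* Let $U$ be a core with $t(U)\le t$. Consider the image of $Z_\lambda\cap(V_*+\mathcal P_\infty(A-\lambda I)^j)$ in $\mathcal P_\infty/U$. It has dimension at least $d_{\lambda,j}-t$. It lies both in the kernel of $A-\lambda I$ and in the range of $(A-\lambda I)^j$. So the quotient has at least $(d_{\lambda,j}-t)_+$ Jordan blocks at $\lambda$ of size greater than $j$. Summing over $\lambda$ and $j$ shows that its dimension is at least (10).

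*Construction.* Let $\bar Z_\lambda$ be the image of $Z_\lambda$ in $\mathcal P_\infty/V_*$. The $\lambda$-eigenspace of this quotient contains $\bar Z_\lambda$. It also carries the flag cut out by the ranges of $(A-\lambda I)^j$. Choose a basis of the eigenspace adapted to both the subspace and the flag. Extending each basis vector to a Jordan chain of maximal length gives a Jordan basis. Make real choices for real $\lambda$, and conjugate choices for conjugate eigenvalues.

Mark the chains whose eigenvector lies in $\bar Z_\lambda$. Exactly $d_{\lambda,j}-d_\lambda$ marked chains at $\lambda$ have length greater than $j$. Fix an ordering of the marked chains by decreasing length, compatible with conjugation. At each $\lambda$, keep all unmarked chains and the first $t-d_\lambda$ marked ones, or all of them if there are fewer.

Let $U_s$ be the preimage of the span of the kept chains. It is stable under conjugation, so it defines a real core, and $\dim(U_s\cap Z_\lambda)\le t$. Exactly $(d_{\lambda,j}-t)_+$ discarded chains at $\lambda$ have length greater than $j$. So the codimension of $U_s$ is (10). The spaces $U_s$ increase with $s$. ∎

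### C. Proof of Theorem 3

Let $\phi\in\mathcal P_j$, and let $X$ be a column of $a$ or $b$. We claim that
$$L_{X^l}L_f^i\phi=L_XL_f^{l+i}\phi\qquad\text{whenever }l+i\le j.$$
This follows by induction on $l$ from $L_{X^{l+1}}=L_{X^l}L_f-L_fL_{X^l}$, because the second term differentiates a constant. Induction on $j$ then gives
$$\mathcal P_j=\{\phi:\ L_{a_i^l}\phi\text{ is constant and }L_{b_i^l}\phi\equiv0\text{ for all }i\text{ and all }l<j\}. \tag{11}$$
The same identity shows that $\beta_j(\phi)=d\phi(x_0)\,[b_1^j(x_0)\ \cdots\ b_{m-\rho}^j(x_0)]$ for $\phi\in\mathcal P_j$.

Part a) therefore follows once we show that, if $\mathfrak g_j$ has constant rank,
$$\{d\phi(x_0):\phi\in\mathcal P_j\}=E_j^\perp. \tag{12}$$

Let $\phi\in\mathcal P_j$, with constants $c_{il}=L_{a_i^l}\phi$. By (11), $d\phi$ annihilates $\mathfrak n_j$ near $x_0$. If $a_\lambda(x)\in\mathfrak n_j(x)$ at a nearby point, then $c\cdot\lambda=0$. Hence $d\phi(x_0)a_\lambda(x_0)=c\cdot\lambda=0$ for all $\lambda\in R_j$, and $d\phi(x_0)\in E_j^\perp$.

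Conversely, let $\omega\in E_j^\perp$ and put $c_{il}=\omega\,a_i^l(x_0)$. Then $c\cdot\lambda=0$ on $R_j$. Take a small neighborhood $\Omega$. On $\Omega\times\mathbb R$, with extra coordinate $\vartheta$, consider the fields $a_i^l+c_{il}\partial_\vartheta$ and $b_i^l$, for $l<j$. Their brackets have no $\partial_\vartheta$ component. So the Lie algebra they generate consists of the fields
$$a_\lambda+(c\cdot\lambda)\partial_\vartheta+N,\qquad\lambda\in\mathbb R^{\rho j},\quad N\in\mathfrak n_j.$$
If $a_\lambda(x)+N(x)=0$ for some $x\in\Omega$, then $\lambda\in R_j$, and the $\partial_\vartheta$ component vanishes too. Thus the distribution spanned by this Lie algebra projects isomorphically onto $\mathfrak g_j(x)$. It has constant rank and is involutive.

The covector $d\vartheta-\omega$ annihilates this distribution at $(x_0,0)$. By the Frobenius theorem, it is the differential there of a first integral. The level set of this integral through $(x_0,0)$ is a graph $\vartheta=\phi(x)$ with $d\phi(x_0)=\omega$. Our fields are tangent to the graph, so $L_{a_i^l}\phi=c_{il}$ and $L_{b_i^l}\phi=0$. Hence $\phi\in\mathcal P_j$, which proves (12).

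For b), let $j\ge J$, so that $\mathfrak g_j$ has rank $n$ near $x_0$. If the constants of $\phi\in\mathcal P_j$ in (11) vanish, then $\mathfrak g_j$ annihilates $\phi$, and $\phi$ is constant. It follows that $\mathcal T=0$, and that $\phi\mapsto d\phi(x_0)$ is injective on $\mathcal P_j$. In particular, $\dim\mathcal P_J\le n$.

Since $\mathcal P_{j+1}=\mathcal P_1\cap L_f^{-1}\mathcal P_j$, the sequence is stationary as soon as two consecutive terms agree. So $\mathcal P_\infty=\mathcal P_{J+n}$, and this space is the largest core. By (12), its dimension is $n-\dim E_{J+n}$. ∎

### D. Proof of Theorem 4

*Linear readouts.* Let $d\ge1$ bound the degrees of the task variables. For an LTI plant, Taylor truncation at degree $d$ commutes with $L_f$. It preserves gains at the origin, and it preserves the identity $L_g\phi\equiv0$. Truncating a trackable, situation aware interface therefore gives another one with the same relative degrees. So the displays may be taken to be polynomials of degree at most $d$. For each of the finitely many lists of relative degrees, their existence is a first-order statement over the reals. This is decidable by Tarski's theorem [20].

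*The source problem.* No algorithm decides whether an integer polynomial $Q$ in $N\ge2$ variables has a zero in $\mathbb N^N$, where $0\in\mathbb N$ and $N$ is part of the input [21]. Put $D=\max\{2,\deg Q\}$. After a finite search, we may assume that $Q(\alpha)\neq0$ for all multi-indices with $|\alpha|\le D$. Following [18], write
$$\prod_{k=1}^N(1-z_k)\cdot Q(z_1\partial_1,\dots,z_N\partial_N)=\sum_{|\alpha|\le D}p_\alpha(z)\partial^\alpha .$$
If a smooth germ $F$ satisfies $\sum p_\alpha\partial^\alpha F=c$ for a constant $c$, then comparing Taylor coefficients gives
$$Q(\alpha)\,\partial^\alpha F(0)/\alpha!=c\qquad\text{for all }\alpha\in\mathbb N^N. \tag{13}$$

*The task.* Let $\theta=(z,\chi,\eta)$, where:

- $z\in\mathbb R^N$;
- $\chi$ has a component $\chi_\circ$ and components $\chi_\alpha$ for $|\alpha|\le D$;
- $\eta$ has a component $\eta_\circ$ and components $\eta_\alpha$ for $|\alpha|<D$.

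Let $\Pi$ delete the components of $\chi$ with $|\alpha|=D$. Put $\Lambda(z,\chi)=\sum p_\alpha(z)\chi_\alpha-\chi_\circ$. With $e_k$ the unit multi-indices, define a polynomial matrix $G(z,\dot z)$ by
$$(G\chi)_\circ=\dot z_1^2\Lambda,\qquad(G\chi)_0=\sum_k\dot z_k\chi_{e_k}+\dot z_2^2\Lambda,\qquad(G\chi)_\alpha=\sum_k\dot z_k\chi_{\alpha+e_k}\quad(0<|\alpha|<D).$$
The task variables are the components of $z$ and of
$$h=\Pi\dot\chi-G\chi-\eta.$$
They have relative degrees two and one, respectively. At the origin, their decoupling rows are $dz$ and $\Pi\,d\chi$, which are independent. We show that the required interface exists if and only if $Q$ has no zero in $\mathbb N^N$.

*Suppose $Q$ has no zero.* Since $|Q(\alpha)|\ge1$, the series $F=\sum_\alpha z^\alpha/Q(\alpha)$ converges near $0$. It satisfies $\sum p_\alpha\partial^\alpha F=1$. Define $Y(z)$ by $Y_\circ=1$ and $Y_\alpha=\partial^\alpha F$. Then $\Lambda(z,Y)=0$ and $\Pi\dot Y=GY$. Put
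$$\tilde\chi=\chi-\chi_\circ Y(z),\qquad\tilde\eta=\eta-\eta_\circ\Pi Y(z),\qquad\psi=\dot\chi_\circ-\eta_\circ.$$
Display $z$, $\psi$, and the components of $\tilde\chi$ and $\tilde\eta$ other than $\tilde\chi_\circ=\tilde\eta_\circ=0$. These $m-1$ analytic displays form a trackable interface with $\Gamma=2m-3$. Moreover,
$$h=\Pi\dot{\tilde\chi}-G\tilde\chi-\tilde\eta+\psi\,\Pi Y(z),$$
which is an analytic readout.

*Suppose a smooth interface exists.* Each display has relative degree one or two, and those of relative degree two are functions of $\theta$. Since $\Gamma\ge2m-3$, there are exactly $m-1$ displays, and at most one has relative degree one. Call that display $\psi$ if it is present, and let $\phi(\theta)$ list the others.

For a vector field $X(\theta)$, define two derivations on functions of $(\theta,\dot\theta)$:
$$X^{v}=X\cdot\partial_{\dot\theta},\qquad X^{c}=X\cdot\partial_\theta+\dot X\cdot\partial_{\dot\theta},\qquad\text{where }\dot X=\frac{\partial X}{\partial\theta}\dot\theta.$$
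Choose $X$ with $X(0)\ne0$ and $d\phi\,X\equiv0$. If $\psi$ is present, trackability lets us also require $X^v\psi(0)\neq0$.

Both derivations annihilate $\phi$ and $\dot\phi$. By the chain rule, every smooth function $H$ of the available signals satisfies $X^cH=\mu X^vH$. Here $\mu=X^c\psi/X^v\psi$ if $\psi$ is present, and $\mu=0$ otherwise.

Taking $H=z_k$ shows that $X$ has no $z$ component. Write $X=(0,Y,E)$. Taking $H=h$ gives
$$\Pi\dot Y-GY-E=\mu\,\Pi Y.$$
At $\dot\theta=0$, this reads $E=-\mu(\theta,0)\Pi Y$. Since $X(0)\ne0$, it follows that $Y(0)\ne0$. With $\lambda=\mu-\mu(\theta,0)$, we obtain
$$\Pi\dot Y-GY=\lambda\,\Pi Y. \tag{14}$$

Set $\chi$, $\eta$ and their velocities to zero, so that $Y=Y(z)$ and $\lambda=\lambda(z,\dot z)$. Differentiate the rows $\circ$ and $0$ of (14) twice in $\dot z_1$, and separately twice in $\dot z_2$. This shows that both $(\Lambda(z,Y),0)$ and $(0,\Lambda(z,Y))$ are multiples of $(Y_\circ,Y_0)$. Hence $\Lambda(z,Y)=0$.

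Next, differentiate (14) once in $\dot z_k$ at $\dot z=0$. With $\lambda_k(z)=\partial_{\dot z_k}\lambda(z,0)$, this gives
$$\partial_kY_\circ=\lambda_kY_\circ,\qquad\partial_kY_\alpha=\lambda_kY_\alpha+Y_{\alpha+e_k}\quad(|\alpha|<D). \tag{15}$$
Since $D\ge2$, equality of mixed partial derivatives yields
$$(\partial_l\lambda_k-\partial_k\lambda_l)Y_\circ=(\partial_l\lambda_k-\partial_k\lambda_l)Y_0=0.$$
On an open set where some $\partial_l\lambda_k-\partial_k\lambda_l$ is nonzero, we would have $Y_\circ=Y_0=0$, and then $Y=0$ by (15). This cannot happen near the origin. So $\lambda_k=\partial_k\ell$ for a smooth function $\ell$.

By (15), $c=e^{-\ell}Y_\circ$ is constant, and $F=e^{-\ell}Y_0$ satisfies $\partial^\alpha F=e^{-\ell}Y_\alpha$ for $|\alpha|\le D$. The equation $\Lambda(z,Y)=0$ becomes $\sum p_\alpha\partial^\alpha F=c$.

If $Q$ had a zero, then (13) would give $c=0$, and then $\partial^\alpha F(0)=0$ for all $|\alpha|\le D$. This contradicts $Y(0)\neq0$. So $Q$ has no zero. ∎

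## References

[1] A. P. Vinod, A. J. Thorpe, P. A. Olaniyi, T. H. Summers, and M. M. K. Oishi, "Trust-based user-interface design for human-automation systems," arXiv:2004.07176, 2020.

[2] M. Endsley, "Toward a theory of situation awareness in dynamic systems," *Human Factors*, vol. 37, 1995.

[3] M. Oishi, "Assessing information availability for user-interfaces of shared control systems under reference tracking," in *Proc. Amer. Ctrl. Conf.*, 2014.

[4] A. Jadbabaie, A. Olshevsky, G. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] A. Montanari, C. Duan, L. Aguirre, and A. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci.*, vol. 119, 2022.

[6] Y. Zhang, T. Fernando, and M. Darouach, "Functional observability, structural functional observability and optimal sensor placement," arXiv:2307.08923, 2023.

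[7] T. Fernando, "Complete characterization of minimum-order functional observers from Darouach to Luenberger," arXiv:2609.37992, 2026.

[8] A. Krener, A. Isidori, and W. Respondek, "Partial and robust linearization by feedback," in *Proc. IEEE Conf. Dec. & Ctrl.*, 1983.

[9] R. Marino, "On the largest feedback linearizable subsystem," *Syst. Control Lett.*, vol. 6, 1986.

[10] A. Isidori and A. Ruberti, "On the synthesis of linear input-output responses for nonlinear systems," *Syst. Control Lett.*, vol. 4, 1984.

[11] D. Cheng, A. Isidori, W. Respondek, and T. J. Tarn, "Exact linearization of nonlinear systems with outputs," *Math. Syst. Theory*, vol. 21, 1988.

[12] Z. Xu and L. R. Hunt, "On the largest input-output linearizable subsystem," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[13] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

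[14] L. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[15] A. S. Morse, "Structural invariants of linear multivariable systems," *SIAM J. Control*, vol. 11, 1973.

[16] M. Warren and A. Eckberg, "On the dimensions of controllability subspaces: A characterization via polynomial matrices and Kronecker invariants," *SIAM J. Control*, vol. 13, 1975.

[17] C. Nielsen and M. Maggiore, "On local transverse feedback linearization," *SIAM J. Control Optim.*, vol. 47, 2008.

[18] J. Denef and L. Lipshitz, "Power series solutions of algebraic differential equations," *Math. Ann.*, vol. 267, 1984.

[19] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

[21] Yu. Matiyasevich, "Enumerable sets are Diophantine," *Soviet Math. Dokl.*, vol. 11, 1970.
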